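\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,parskip}
\usepackage[margin=1in]{geometry}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qm}{q_{\min}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\begin{document}

\title{The Implicit Bias of Deep Learning with Bounded Nonconvex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded penalties such as Laplace, arctan, SCAD and MCP are used in deep neural networks (DNNs) as approximations to the $L_0$ norm. Their usual justification is a theory of stationary points. We show that gradient flow for a ReLU classifier with such a penalty can instead escape to infinity, and we determine what it then computes. One layer diverges and the others vanish, at explicit rates. Outside a sparse set of times, the rescaled weights approach first-order solutions of a maximum margin problem for a \emph{convex} penalty: Ridge on the surviving weights of the diverging layer and Lasso on the other layers. This convex penalty is the same for all the bounded penalties and all their tuning parameters. At every depth, escape occurs from an open set that contains a rescaled copy of every network separating the data. With one hidden layer and a sufficiently nonconvex arctan penalty, it occurs from generic balanced initial weights whenever the data are eventually separated with a small explicit margin.
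\end{abstract}

\section{Introduction}

A DNN usually has enough weights to fit its training sample in many different ways, and a penalty on the weights is one means of choosing among them. The Lasso and Ridge penalties shrink every weight, including the large ones that carry the signal. Penalties that level off at infinity were designed to avoid this (Fan and Li, 2001; Zhang, 2010). Vettam and John, 2019, proposed two of them, the Laplace and arctan penalties, for deep learning. They proved asymptotic results for linear and logistic regression. For the optimization they appealed to Loh and Wainwright, 2015, who showed that under restricted strong convexity all stationary points are statistically as good as the global optimum. In their experiments the best nonconvex penalty and the convex penalties differed by no more than statistical uncertainty.

This leaves open which network is selected when a DNN is trained with a bounded penalty. Without a penalty, the answer is given by the theorem of Lyu and Li, 2020: once the data are fitted, the weights diverge and their direction approaches Karush-Kuhn-Tucker (KKT) points of the $L_2$ maximum margin problem. With a bounded penalty one might expect convergence to a sparse network whose large weights are nearly unbiased.

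We find a different behavior. The scale of a ReLU network can be moved into one layer, where a bounded penalty does not charge for it, and gradient flow does move it there. Theorem-1 describes this regime for any depth, width and number of classes. The small weights see only the slope of the penalty at zero, which is a Lasso penalty. The steady growth of the large weights acts on them as a Ridge penalty. Nothing else about the penalty enters the limiting problem. Theorem-2 shows, for one hidden layer, that this is also what happens from balanced initial weights. There the function $\sum_j\pm\max\{\ip{b_j}{x},0\}$ is selected according to $\sum_j\|b_j\|_1^{2/3}$. The ordinary Lasso on the weights corresponds to $\sum_j\|b_j\|_1^{1/2}$. Thus a penalty arbitrarily close to the $L_0$ norm produces a criterion that is less concave than the one produced by Lasso.

\section{Background and Motivation}

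In this section we fix the setting, review earlier work and explain the mechanism informally. We abbreviate Vettam and John, 2019, as `VJ19' and Lyu and Li, 2020, as `LL20'.

\subsection{Background}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be the training sample and $f_l(x;w)$ the score that a network with weights $w\in\R^N$ gives to class $l$. For each pair $k=(i,l)$ with $l\ne y_i$, define the margin $q_k(w)=f_{y_i}(x_i;w)-f_l(x_i;w)$, and let $\qm=\min_kq_k$. With two classes we use labels $\pm1$, one score $f$, and $q_i=y_if(x_i;w)$. The penalized cross-entropy objective is
\begin{equation}
E(w)=\cL(w)+P(w),\qquad \cL(w)=\frac1n\sum_{i=1}^n\log\Big(1+\sum_{l\ne y_i}e^{-q_{(i,l)}(w)}\Big),\qquad P(w)=\sum_jp(w_j).
\label{obj}
\end{equation}
The Laplace penalty (Trzasko and Manduca, 2009) and the arctan penalty are
\[
p(u)=\lambda\big(1-e^{-\gamma|u|}\big)\qquad\text{and}\qquad p(u)=\frac{2\lambda}{\pi}\arctan(\gamma|u|),\qquad\lambda,\gamma>0 .
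\]
VJ19 write $\varepsilon=e^{-\gamma}$ in the first. Both tend to $\lambda I(u\ne0)$ as $\gamma\to\infty$.

We write $w=(U,V)$, where $U$ is any one layer and $V$ consists of the other $D\ge1$ layers. All that we use about the architecture in section 4 is that each $q_k$ is locally Lipschitz and semialgebraic, and that
\begin{equation}
q_k(s_1U,s_2V)=s_1s_2^D\,q_k(U,V)\qquad\text{for all }s_1,s_2>0 .
\label{hom}
\end{equation}
This covers fully connected and convolutional networks with ReLU, leaky ReLU or linear activations and max-pooling, with biases in the first layer only. Norms are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Let $\partial$ denote the Clarke subdifferential, which is locally bounded and has a closed graph (Clarke, 1983). Put $\pi_k=-\partial\cL/\partial q_k>0$. A \emph{trajectory} is a locally absolutely continuous curve $w(t)$, $t\ge0$, such that for almost every $t$
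\begin{equation}
\dot w=\sum_k\pi_kh_k-\xi,\qquad h_k=(h_k^U,h_k^V)\in\partial q_k(w),\quad\xi_j\in\partial p(w_j).
\label{flow}
\end{equation}
Every solution of $\dot w\in-\partial E(w)$ is a trajectory. We do not assume that trajectories are unique.

The closest earlier results concern training without a penalty. Convergence to the $L_2$ maximum margin direction was proved for linear classifiers by Soudry \textit{et al.}, 2018. It was extended to homogeneous networks, in the KKT sense, by Nacson \textit{et al.}, 2019, LL20, and Ji and Telgarsky, 2020. Other norms arise for quasi-homogeneous models (Kunin \textit{et al.}, 2023) and for mirror flow (Jacobs and Mont\'ufar, 2026). For norm penalties whose strength tends to zero, global minimizers maximize the corresponding margin (Rosset, Zhu and Hastie, 2004; Wei \textit{et al.}, 2019). Boursier, Pesme and Dragomir, 2025, describe bounded trajectories under vanishing weight decay. In our setting the penalty is fixed, and the norm that emerges is not the penalty that was imposed.

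Existing theory for nonconvex penalties in networks rules out escape by construction: Ohn and Kim, 2022, bound the weights, and Pieper and Petrosyan, 2022, normalize the hidden layer. It is well known that rescaling can change a weight penalty without changing the network (Neyshabur, Salakhutdinov and Srebro, 2015; van Laarhoven, 2017). To our knowledge, the dynamics that this causes under a bounded penalty have not been determined before.

\subsection{Motivation}

The following calculation is a heuristic and is not used in the proofs. Consider a neuron $a\max\{\ip vx,0\}$, and put $b=|a|v$ and $\nu=p'(0+)$. If $a$ is large and $v$ is small, the neuron pays about $p(\infty)+\nu\|b\|_1/|a|$. Increasing $|a|$ with $b$ fixed lowers this amount and does not change the loss. So we expect $d|a|/dt\approx\nu\|b\|_1/a^2$, that is, $|a|\approx(3\nu t\|b\|_1)^{1/3}$. The vector $b$ then feels a Lasso penalty with parameter proportional to $t^{-1/3}\|b\|_1^{-1/3}$, which is the slope of a vanishing multiple of $\|b\|_1^{2/3}$.

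The exponent $2/3$ comes from the speed of the flow. Minimizing the penalty over all rescalings would give approximately the constant $p(\infty)$ for every large $b$, and would suggest that the penalty counts neurons.

\section{Properties of bounded penalty functions}

We assume two properties throughout.

(B1) $p$ is even and $p(0)=0$. On $[0,\infty)$ it is nondecreasing and concave, with a Lipschitz derivative and $\nu=p'(0)>0$. Here $p'(0)$ means the right derivative.

(B2) $p'(u)=\kappa u^{-2}+O(u^{-3})$ as $u\to\infty$, for some $\kappa\ge0$.

The Laplace, SCAD and MCP penalties satisfy them with $\kappa=0$. The arctan penalty and the Geman-McClure penalty $\lambda\gamma|u|/(1+\gamma|u|)$ satisfy them with $\kappa>0$. No restriction on the tuning parameters is needed. Define
\[
\psi(u)=|u|\,p'(|u|),\qquad z(u)=p(\infty)-p(u),
\]
and let $\Psi(V)$ be the sum of $\psi$ over the entries of $V$, and likewise for other groups of weights. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the data, the architecture and the penalty, and may change from line to line.

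\textbf{Lemma 3.1.} For all $u\ge0$ and $G\ge0$,
\[
\int_0^\infty\min\{p'(v),G\}\,dv\le C\sqrt G,\qquad\psi(u)+z(u)\le Cp'(u)^{1/2},\qquad|\psi(u)-z(u)|\le Cp'(u)^{2/3}.
\]

\textbf{Proof:} We have $p'(v)\le Cv^{-2}$ for all $v>0$. Integration gives the first bound, and taking $G=p'(u)$ in it bounds $z(u)$. Also $\psi(u)^2=u^2p'(u)\cdot p'(u)\le Cp'(u)$. If $\kappa=0$, then $p'(v)\le Cv^{-3}$, and the same computations bound both $\psi(u)$ and $z(u)$ by $Cp'(u)^{2/3}$. If $\kappa>0$, then both equal $\kappa/u+O(u^{-2})$ for large $u$, and hence $|\psi(u)-z(u)|\le C(1+u)^{-2}\le Cp'(u)\le Cp'(u)^{2/3}$. \hfill\BlackBox

The next lemma will decide in which direction a neuron is rescaled.

\textbf{Lemma 3.2.} Let $p$ be the Laplace or arctan penalty. If a number $a$ and a vector $v$ satisfy $\|v\|_\infty<|a|$ and $|a|\,\|v\|_1>\gamma^{-2}$, then $\Psi(v)>\psi(a)$.

\textbf{Proof:} Take $a>0$. For both penalties $\psi$ is strictly increasing on $[0,1/\gamma]$ and strictly decreasing afterwards. Let $u=\min\{a,1/(\gamma^2a)\}$. Then $\psi(u)\ge\psi(a)$. For arctan this is an equality, and for Laplace it follows from $x-1/x\ge2\log x$ for $x\ge1$. If all entries of $v$ have modulus at most $u$, then $\Psi(v)\ge\|v\|_1p'(u)>\psi(u)$. Otherwise some entry has modulus in $(u,a)$, and its value of $\psi$ alone exceeds $\psi(a)$. \hfill\BlackBox

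\section{Networks of arbitrary depth}

Let $J=\cL(w)+P(V)$ be the objective without the penalty on the layer $U$. We say that a trajectory \emph{escapes} if $J\to0$. We will relate escaping trajectories to the problem
\begin{equation}
\text{minimize}\quad\tfrac12\|U\|^2+\|V\|_1\qquad\text{subject to}\quad q_k(U,V)\ge1\ \text{ for all }k.
\label{mm}
\end{equation}
For $w$ with $\qm>0$, let $\bar w=(\bar U,\bar V)=(s_1U,s_2V)$, where $s_1,s_2>0$ are determined by
\begin{equation}
\qm(\bar w)=1,\qquad\|\bar V\|_1=D\|\bar U\|^2 .
\label{norm}
\end{equation}
This is the best feasible rescaling of $w$ for (\ref{mm}), and it defines the same classifier. At a feasible point $w^*=(U^*,V^*)$, consider the following conditions on numbers $\alpha_k\ge0$ and vectors $h_k\in\partial q_k(w^*)$.

(K1) $\alpha_k=0$ whenever $q_k(w^*)>1$.

(K2) $\sum_k\alpha_kh_k^V$ is a subgradient of $\|\cdot\|_1$ at $V^*$.

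(K3) $\sum_k\alpha_k(h_k^U)_j=U_j^*$ for every $j$ with $U_j^*\ne0$.

They are the KKT conditions of (\ref{mm}) when the zero entries of $U^*$ are held at zero. Corollary-1 removes this qualification for the output layer of a two-class network.

\subsection*{Asymptotics of escaping trajectories}

\textbf{\underline{Theorem-1}}: There is $\delta_0>0$, depending only on the data, the architecture and the penalty, such that every trajectory with $J\le\delta_0$ at some time escapes. Every escaping trajectory has the following properties.

(a) For some $c_1,c_2>0$ depending on the trajectory,
\[
\|U(t)\|\sim c_1\big(t^D\log t\big)^{1/(2D+1)},\qquad\|V(t)\|_1\sim c_2\Big(\frac{\log^2t}{t}\Big)^{1/(2D+1)}.
\]

(b) The normalized margin $\qm/(\|U\|\,\|V\|_1^D)$ converges to a positive limit. In particular $\bar w(t)$ is bounded for large $t$.

(c) Every limit point of $\bar w(t)$ satisfies (K1) and (K2) for some $\alpha_k,h_k$. There is a set $\mathcal T\subset[1,\infty)$ with $\int_{\mathcal T}dt/t<\infty$ such that every limit point of $\bar w(t)$, as $t\to\infty$ outside $\mathcal T$, satisfies (K1)-(K3).

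The set $\{J<\delta_0\}$ is open. It contains $(s^{D+1}U,V/s)$ for all large $s$ whenever $(U,V)$ separates the data. The proof of the theorem needs some identities and two lemmas, which we give first.

Suppose that $q$ is locally Lipschitz and semialgebraic and $w(t)$ is absolutely continuous. Then, for almost every $t$, $\frac d{dt}q(w)=\ip h{\dot w}$ for all $h\in\partial q(w)$ (Davis \textit{et al.}, 2020, Theorem 5.8). The same holds for $p$, because $\dot w_j=0$ almost everywhere on $\{w_j=0\}$. We call a time \emph{regular} if these facts and (\ref{flow}) hold, and all statements about derivatives refer to regular times. Put
\[
g=\sum_k\pi_kh_k^U,\qquad\rho=\sum_k\pi_kq_k .
\]
By (\ref{hom}), $\ip{h_k^U}U=q_k$ and $\ip{h_k^V}V=Dq_k$. These hold where $q_k$ is differentiable, and they pass to limits and convex combinations of gradients. Therefore
\begin{gather}
\dot E=-\|\dot w\|^2,\qquad\dot J=-\|\dot V\|^2-\ip g{\dot U},\label{diss}\\
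\ip U{\dot U}=\rho-\Psi(U),\qquad\ip V{\dot V}=D\rho-\Psi(V).\label{rad}
\end{gather}
The identities (\ref{rad}) are the balance law of Du, Hu and Lee, 2018, with a source term from the penalty; compare Kunin \textit{et al.}, 2021, for weight decay. By (\ref{diss}), $\int_0^\infty\|\dot w\|^2dt<\infty$, so $\|w(t)\|=O(\sqrt t)$. Since $1/t$ is not integrable, there is a sequence of regular times tending to infinity along which
\begin{equation}
(1+\|w\|)\,\|\dot w\|\to0 .
\label{good}
\end{equation}

Equation (\ref{hom}) also shows that
\begin{equation}
\big(s_2^Dh_k^U,\ s_1s_2^{D-1}h_k^V\big)\in\partial q_k(s_1U,s_2V).
\label{scale}
\end{equation}
Hence $\|h_k^U\|\le C\|V\|^D$ and $|q_k|\le C\|U\|\,\|V\|^D$ when $U,V\ne0$. Finally, if $J\le\eta$ and $\eta$ is below a small constant, then (B1) and (\ref{obj}) give
\begin{equation}
\begin{gathered}
\tfrac\nu2\|V\|_1\le\Psi(V)\le P(V)\le\nu\|V\|_1\le\Psi(V)+C\eta^2,\\
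\qm\ge\log(1/\eta)-C,\qquad(1-C\eta)\cL\le\sum_k\pi_k\le\cL .
\end{gathered}
\label{small}
\end{equation}

The quantity $J$ need not decrease. An entry of $U$ that falls to zero releases an amount of penalty that can be far larger than $J$. The first lemma shows that almost none of it is passed on to $J$.

\textbf{Lemma 4.1.} There are constants $\delta_0,C_0>0$ with the following property. Put $G(\delta)=C_0\delta^{D+1}/\log(1/\delta)$. If $J(s)\le\delta\le\delta_0$, then $\int_s^\infty\|\dot V\|^2dt\le4\delta$, and for $t\ge s$,
\begin{equation}
J\le2\delta,\qquad\|g\|\le C_0\delta^{D+1},\qquad\|g\|\le G(\delta)\ \text{ if }\|\dot V\|\le1 .
\label{gb}
\end{equation}
Moreover $J(t)\to0$.

\textbf{Proof:} Consider an interval starting at $s$ on which $J\le2\delta$. By (\ref{small}), $\|V\|\le C\delta$, $\|g\|\le C\delta^D\sum_k\pi_k$, and $\sum_k\pi_k\le\min\{2\delta,\,2\rho/\log(1/\delta)\}$. If $\|\dot V\|\le1$, then $\rho\le C\delta$ by (\ref{rad}). This gives both bounds on $g$ on the interval, with $C_0$ independent of $\delta$.

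Let $G=G(\delta)$, and cap the slope of the penalty by setting $\tilde p(u)=\int_0^{|u|}\min\{p'(v),G\}\,dv$. By (\ref{diss}),
\[
\frac d{dt}\Big(J+\sum_j\tilde p(U_j)\Big)=-\|\dot V\|^2-\sum_{j:\,U_j\ne0}\big(g_j-\tilde p'(U_j)\big)\big(g_j-p'(U_j)\big).
\]
Suppose $\|\dot V\|\le1$. Each product is then nonnegative: either its two factors are equal, or $|p'(U_j)|>|\tilde p'(U_j)|=G\ge|g_j|$. Suppose instead $\|\dot V\|>1$. The sum then has modulus at most $C\delta^2\le\frac12$. In both cases the derivative is at most $-\frac12\|\dot V\|^2$. Lemma 3.1 gives $0\le\tilde p\le C\sqrt G$, and so
\[
J(t)+\frac12\int_s^t\|\dot V\|^2\le\delta+\frac{C\delta}{\sqrt{\log(1/\delta)}}<2\delta
\]
for small $\delta_0$. By continuity the interval extends to $[s,\infty)$.

For the last claim, apply these bounds with $\delta=\delta_0$ and pass to the times in (\ref{good}). There $\rho$ is bounded, $\rho=\Psi(U)+o(1)$ and $\Psi(V)=D\rho+o(1)$. Also $p'(|U_j|)\le|g_j|+o(1)$ whenever $U_j\ne0$. Lemma 3.1 and (\ref{small}) yield
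\[
\rho\le C\|g\|^{1/2}+o(1)\le C\Big(\frac{\Psi(V)\rho}{\log(1/\delta_0)}\Big)^{1/2}+o(1)\le\frac{C\rho}{\sqrt{\log(1/\delta_0)}}+o(1).
\]
For small $\delta_0$ this forces $\rho\to0$. Then $\Psi(V)\to0$ and $\cL\le C\rho\to0$, so $J\to0$ along these times. The first bound in (\ref{gb}) now gives $J(t)\to0$. \hfill\BlackBox

\textbf{Lemma 4.2.} For an escaping trajectory there is a set $S$ of entries of $U$ such that, for all large $t$, $U_j(t)=0$ for $j\notin S$ and $p'(|U_j(t)|)\le3G(J(t))$ for $j\in S$.

\textbf{Proof:} Let $s$ be large, $\delta=J(s)$ and $G=G(\delta)$, and suppose that $p'(|U_j(s)|)>3G$. It suffices to show that $U_j$ is eventually zero. As long as $p'(|U_j|)\ge2G$, the derivative of $|U_j|$ is nonpositive at times with $\|\dot V\|\le1$, by (\ref{gb}). At the other times, whose total measure is at most $4\delta$, it is at most $C_0\delta^{D+1}$. So $|U_j|\le|U_j(s)|+4C_0\delta^{D+2}$, and (B1) gives $p'(|U_j|)\ge3G-C\delta^{D+2}>2G$. By continuity this holds for all $t\ge s$. Lemma 4.1 shows that $g\to0$. Hence $|U_j|$ eventually decreases at speed at least $G$ whenever it is positive, so it reaches zero and stays there. \hfill\BlackBox

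\textbf{Proof of Theorem-1:} The first assertion is part of Lemma 4.1. Fix an escaping trajectory and consider only large $t$. As in LL20, we look for a monotone version of the normalized margin by separating radial from tangential motion. Here $U$ and $V$ move on different time scales, and we must identify the radial speed of $U$ to second order.

\textit{Step 1: the radial speed.} Put
\[
Z=\sum_{j\in S}z(U_j),\qquad\Delta=E-|S|\,p(\infty)=J-Z,\qquad r=\|U\|.
\]
By Lemmas 3.1 and 4.2, $0\le Z\le CJ/\sqrt{\log(1/J)}$. Thus $\Delta>0$ and $\Delta\sim J$. Let $Q=\log(1/\Delta)$, and let $\dot U_\perp$ be the component of $\dot U$ orthogonal to $U$. Then (\ref{diss}) reads
\begin{equation}
\dot Q=\big(\dot r^2+\|\dot U_\perp\|^2+\|\dot V\|^2\big)/\Delta .
\label{Qdot}
\end{equation}
The same two lemmas give $|D\Psi(U)-Z|\le C\Delta^{4/3}$. For $D=1$ use the third bound in Lemma 3.1, and for $D\ge2$ use the second. Since $P(V)=\Delta-\cL+Z$, it follows from (\ref{rad}) and (\ref{small}) that
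\begin{equation}
Dr\dot r=\Psi(V)+\ip V{\dot V}-D\Psi(U)=\Delta-\cL+O\big(\Delta\|\dot V\|+\Delta^{4/3}\big).
\label{speed}
\end{equation}
They also give $(Q-C)\cL\le\rho$ and $D\rho\le\Delta+Z+C\Delta\|\dot V\|$. Therefore
\begin{equation}
0\le\frac{\cL}\Delta\le\frac1{DQ}+CQ^{-3/2}+C\|\dot V\|.
\label{loss}
\end{equation}
Finally, the bounds on the margins give
\begin{equation}
Q-C\le\qm\le Cr\Delta^D,
\label{lower}
\end{equation}
and in particular $r\to\infty$.

\textit{Step 2: a monotone quantity.} By (\ref{speed}) and (\ref{loss}),
\[
\varphi\le\frac{Dr\dot r}\Delta+C\|\dot V\|,\qquad\text{where }\varphi=1-\frac1{DQ}-CQ^{-3/2}.
\]
If $\dot r>0$, multiply by $\dot r/r$ and use $C\|\dot V\|\dot r/r\le\|\dot V\|^2/(2\Delta)+C'\Delta\dot r^2$, which holds since $r\ge1$. We obtain
\[
\frac{\dot r}r\le\frac{D+C'\Delta^2}{\varphi}\cdot\frac{\dot r^2+\frac12\|\dot V\|^2}\Delta\le\Big(D+\frac1Q+C_1Q^{-3/2}\Big)\frac{\dot r^2+\frac12\|\dot V\|^2}\Delta
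\]
for a constant $C_1$. The outer inequality is trivial if $\dot r\le0$. Comparing it with (\ref{Qdot}) gives
\[
\frac d{dt}\Big(\log r-DQ-\log Q+2C_1Q^{-1/2}\Big)\le-\frac{\|\dot U_\perp\|^2+\frac12\|\dot V\|^2}\Delta .
\]
The quantity being differentiated is bounded below by (\ref{lower}), so it converges. Hence, for some $c_\infty\in(0,\infty)$,
\begin{equation}
\frac{r\Delta^D}Q\to c_\infty,\qquad\int^\infty\frac{\|\dot U_\perp\|^2+\|\dot V\|^2}\Delta\,dt<\infty .
\label{key}
\end{equation}

\textit{Step 3: the rates.} By (\ref{key}), $DQ\sim\log r$, and $\Delta$ is asymptotic to a positive multiple of $(\log r/r)^{1/D}$. So (\ref{speed}) and (\ref{loss}) give, for some $c_3>0$,
\[
r^{1+1/D}(\log r)^{-1/D}\,\dot r=c_3+o(1)+O(\|\dot V\|).
\]
The integral of $\|\dot V\|$ up to time $t$ is $O(\sqrt t)$. Thus $r^{2+1/D}(\log r)^{-1/D}\sim(2+1/D)c_3t$, which is the formula for $\|U\|$ in (a). It follows that, for some $c_4,c_5>0$,
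\begin{equation}
\Delta\sim c_4\big(t^{-1}\log^2t\big)^{1/(2D+1)},\qquad r^2/\Delta\sim c_5t .
\label{rates}
\end{equation}

\textit{Step 4: the margin.} Call a sequence of regular times tending to infinity \emph{quiet} if $\dot V\to0$ along it. Along a quiet sequence $\cL=o(\Delta)$ by (\ref{loss}). Then (\ref{rad}), (\ref{small}) and (\ref{speed}) give
\begin{equation}
\nu\|V\|_1\sim D\rho\sim Dr\dot r\sim\Delta .
\label{quiet}
\end{equation}
Since $\pi_k\sim e^{-q_k}/n$, the ratio of $\rho$ to $\qm e^{-\qm}$ stays between two positive constants. Hence $\qm\sim Q$, and the normalized margin tends to $\nu^D/c_\infty$ along the sequence.

Now let $t_\ell\to\infty$ be arbitrary and put $\Delta_\ell=\Delta(t_\ell)$. As $\Delta$ is nonincreasing, (\ref{key}) shows that the integral of $\|\dot V\|^2$ over $[t_\ell,t_\ell+\Delta_\ell]$ is $o(\Delta_\ell)$. So these intervals contain a quiet sequence $t_\ell'$. By the Cauchy-Schwarz inequality, $\|V(t'_\ell)-V(t_\ell)\|=o(\Delta_\ell)$ and $\|U(t_\ell')-U(t_\ell)\|\to0$. By (\ref{rates}), $\Delta(t'_\ell)\sim\Delta_\ell$. Therefore $\nu\|V(t_\ell)\|_1\sim\Delta_\ell$, which completes (a). Moreover, the values of $(U/\|U\|,V/\|V\|_1)$ at $t_\ell$ and $t'_\ell$ differ by $o(1)$. The normalized margin is $\qm$ evaluated at this point, so (b) follows. It also follows that every limit point of $\bar w(t)$ is a limit along a quiet sequence.

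\textit{Step 5: the KKT conditions.} Let $\bar w\to w^*$ along a quiet sequence, with $s_1,s_2$ as in (\ref{norm}). Let $\bar h_k\in\partial q_k(\bar w)$ be the vectors in (\ref{scale}), and put $\alpha_k=\pi_k/(\nu s_1s_2^{D-1})$. By (\ref{quiet}),
\[
\sum_k\alpha_k\le\sum_k\alpha_kq_k(\bar w)=\frac{s_2\rho}\nu\sim\frac{\|\bar V\|_1}D .
\]
So the $\alpha_k$ and $\bar h_k$ are bounded, and we pass to a subsequence along which they converge. The limit of $\bar h_k$ lies in $\partial q_k(w^*)$. If $q_k(w^*)>1$, then $q_k-\qm\to\infty$, so $\pi_k/\sum_{k'}\pi_{k'}\to0$ and $\alpha_k\to0$. This is (K1).

By (\ref{flow}), $\sum_k\alpha_k\bar h_k^V=(\dot V+\xi^V)/\nu$, where $\xi^V$ is the part of $\xi$ belonging to $V$. The entries of $\xi^V/\nu$ lie in $[-1,1]$. Since $V\to0$, they tend to $\mathrm{sign}(V_j^*)$ wherever $V_j^*\ne0$. This is (K2).

For (K3), let $\zeta=\|\dot V\|^2+r^2\|\dot U_\perp\|^2/\Delta^2$. By (\ref{key}) and (\ref{rates}), $\int^\infty\zeta\,dt/t<\infty$. Choose $M(t)\to\infty$ slowly enough that $\int^\infty M\zeta\,dt/t<\infty$. Let $\mathcal T$ consist of the large times that are not regular or have $M\zeta>1$. Then $\int_{\mathcal T}dt/t<\infty$, and $\zeta\to0$ outside $\mathcal T$. Any sequence tending to infinity outside $\mathcal T$ is therefore quiet, and by (\ref{quiet}) it satisfies
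\[
\dot U=\frac{\nu\|V\|_1}{Dr}\Big(\frac Ur+o(1)\Big).
\]
If $U^*_j\ne0$, then $|U_j|/r$ is bounded away from zero, so $p'(|U_j|)=O(r^{-2})$. This is $o(\Delta/r)$, because $r\Delta\to\infty$ by (\ref{key}). Hence $g_j\sim\nu\|V\|_1U_j/(Dr^2)$, and (\ref{norm}) gives
\[
\sum_k\alpha_k(\bar h_k^U)_j=\frac{s_2g_j}{\nu s_1}\sim\frac{\|\bar V\|_1}{D\|\bar U\|^2}\,\bar U_j=\bar U_j .
\]
This is (K3). \hfill\BlackBox

In LL20 all layers grow together, as a power of $\log t$. Here one layer grows and the others shrink, each as a power of $t$ up to logarithms, however small $\lambda$ may be.

For the Laplace and arctan penalties, Theorem-1 covers every trajectory with $\cL\to0$ and only one unbounded layer. Indeed, $\cL\to0$ implies $\rho\to0$, so $\Psi(V)\to0$ along the times in (\ref{good}). If $V$ is bounded, then $V\to0$ along these times because $p'>0$, and $J$ falls below $\delta_0$.

\subsection*{The classifier that is selected}

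From here on there are two classes, $U=(a_1,\ldots,a_m)$ is the output layer, and the last hidden layer is fully connected. Its activation is $\sigma(u)=\max\{u,\vartheta u\}$ with $\vartheta\in[0,1]$, and $v_j$ denotes the incoming weights of its $j$th neuron.

\textbf{\underline{Corollary-1}}: For an escaping trajectory, every limit point of $\bar w(t)$ outside $\mathcal T$ is a KKT point of the full problem (\ref{mm}). With one hidden layer, the vectors $b_j=|a_j^*|v_j^*$ satisfy $|a_j^*|=\|b_j\|_1^{1/3}$, and they satisfy the first-order conditions, in the nonzero $b_j$, of
\[
\text{minimize}\quad\frac32\sum_j\|b_j\|_1^{2/3}\qquad\text{subject to}\quad y_i\sum_j\mathrm{sign}(a_j^*)\,\sigma(\ip{b_j}{x_i})\ge1\ \text{ for all }i.
\]

\textbf{Proof:} If $a_j^*=0$, the $v_j$ component of every $h_i$ is zero, so (K2) forces $v_j^*=0$. Then the $a_j$ component of every $h_i$ is zero too, and the equation in (K3) holds for this $j$. Next, take the inner product of the $v_j$ part of (K2) with $v_j^*$, and multiply the $j$th equation in (K3) by $a_j^*$. The left sides agree by the homogeneity of $\sigma$, so $\|v_j^*\|_1=(a_j^*)^2$ and $\|b_j\|_1=|a_j^*|^3$. Dividing the $v_j$ part of (K2) by $|a_j^*|=\|b_j\|_1^{1/3}$ gives the stated conditions. \hfill\BlackBox

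For linear networks the limit can be identified globally. Write the function computed by such a network as $\ip{\beta(w)}x$.

\textbf{\underline{Corollary-2}}: For an escaping trajectory of a fully connected linear network of any depth and width, every limit point of $\beta(\bar w(t))$ minimizes $\|\beta\|_1$ subject to $y_i\ip\beta{x_i}\ge1$ for all $i$.

\textbf{Proof:} At a limit point of $\bar w(t)$ write $\beta=W^T\tau$, where $W$ is the first layer and $\tau^T$ is the product of the others. Let $u=\sum_i\alpha_iy_ix_i$. Condition (K2) says that $|\tau_ju_l|\le1$ for all $j,l$, with $\tau_ju_l=\mathrm{sign}(W_{jl})$ when $W_{jl}\ne0$. In the latter case $|u_l|=\|u\|_\infty>0$, and $\tau_jW_{jl}$ has the sign of $u_l$. So $\ip u\beta=\|u\|_\infty\|\beta\|_1$. For any feasible $\beta'$, (K1) gives
\[
\|u\|_\infty\|\beta'\|_1\ge\ip u{\beta'}\ge\sum_i\alpha_i=\ip u\beta ,
\]
and hence $\|\beta'\|_1\ge\|\beta\|_1$. \hfill\BlackBox

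As an example, let $e_0,\ldots,e_n$ be the standard basis of $\R^{n+1}$ and let $y_ix_i=e_i+e_0/(2n)$. The vector $e_0$ separates the data using one feature, while the unique $L_1$ solution is $e_1+\cdots+e_n$. Start at a network with $J\le\delta_0$ that computes a multiple of $e_0$. The direction of the classifier converges to $e_1+\cdots+e_n$. So the flow abandons the sparsest classifier for one that uses $n$ features, no matter how closely the penalty approximates the $L_0$ norm.

\section{Balanced initial weights}

The condition $J\le\delta_0$ requires the layers to be unbalanced already. We now show that the flow creates this imbalance by itself. Consider the network $f(x)=\sum_{j=1}^ma_j\sigma(\ip{v_j}x)$, with $x\in\R^d$, and let $R=\max_i\|x_i\|>0$. We assume that initially
\begin{equation}
|a_j|\ge\|v_j\|\quad\text{and}\quad|a_j|>\|v_j\|_\infty\qquad\text{for all }j .
\label{bal}
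\end{equation}
This includes the balanced choice $|a_j|=\|v_j\|$ whenever each $v_j$ has at least two nonzero entries.

\textbf{\underline{Theorem-2}}: Let $p$ be the Laplace or arctan penalty with $\lambda\gamma^2\ge16R$. Every trajectory that starts from (\ref{bal}) has the following properties.

(a) If it converges, its limit has $|a_j|\,\|v_j\|_1\le\gamma^{-2}$ for all $j$, and so $|f(x_i)|\le mR/\gamma^2$ for all $i$.

(b) For the arctan penalty, $V(t)$ is bounded.

(c) If $V(t)$ is bounded and $\liminf_{t\to\infty}\qm>mR/\gamma^2$, then the trajectory escapes.

Part (b) rests on the following lemma, a variant of the conformal decomposition of a vector in a subspace (Rockafellar, 1969).

\textbf{Lemma 5.1.} For every subspace $\mathcal S$ of a Euclidean space there is a constant $C_{\mathcal S}$ with the following property. For each $u\in\mathcal S$ and $K>0$ there is $\tilde u\in\mathcal S$ such that $\|\tilde u\|_\infty\le C_{\mathcal S}K$, each $\tilde u_l$ lies between $0$ and $u_l$, and $\tilde u_l=u_l$ whenever $|u_l|\le K$.

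\textbf{Proof:} The intersection of $\mathcal S$ with a closed orthant is a cone with finitely many generators $u^{(j)}$. Scale them so that their nonzero entries have modulus at least one. For an orthant containing $u$, write $u=\sum_jc_ju^{(j)}$ with $c_j\ge0$, and put $\tilde u=\sum_j\min\{c_j,K\}u^{(j)}$. There is no cancellation in these sums. Thus $|u_l|\le K$ implies $c_j\le K$ for every $j$ with $u^{(j)}_l\ne0$. The claims follow, since there are finitely many orthants. \hfill\BlackBox

\textbf{Proof of Theorem-2:} \textit{Step 1: the imbalance of a neuron.} Let $B_j=a_j^2-\|v_j\|^2$. The loss contributes equally to $a_j\dot a_j$ and $\ip{v_j}{\dot v_j}$, so
\begin{equation}
\tfrac12\dot B_j=\Psi(v_j)-\psi(a_j).
\label{B}
\end{equation}
In particular $B_j$ is continuously differentiable. By concavity, $\Psi(v_j)\ge\|v_j\|_1p'(\|v_j\|)\ge\psi(\|v_j\|)$. Suppose $B_j<0$. If $\|v_j\|\le1/\gamma$, the right side of (\ref{B}) is nonnegative. Otherwise, since $\psi$ is Lipschitz, it is at least $-C(\|v_j\|-|a_j|)\ge C\gamma B_j$. By Gr\"onwall's inequality $B_j$ cannot become negative. Thus $\|v_j\|\le|a_j|$ at all times.

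If $0<|a_j|\le2/\gamma$, then $|g_j|\le R\|v_j\|\le2R/\gamma$. For both penalties $p'(2/\gamma)>\lambda\gamma/8\ge2R/\gamma$. So once $|a_j|\le2/\gamma$, the weight $a_j$ reaches zero in finite time and stays there, and so does $v_j$. Every other neuron has $|a_j|>2/\gamma$ at all times. For such a neuron $B_j<3/\gamma^2$ implies $\|v_j\|>1/\gamma$. Lemma 3.2 then gives $\dot B_j>0$, provided that $\|v_j\|_\infty<|a_j|$. This proviso holds at time zero and whenever $B_j>0$. We conclude that each neuron either is eventually zero or has $\liminf_{t\to\infty}B_j>0$.

\textit{Step 2: parts (a) and (c).} Take a subsequence of the times in (\ref{good}) along which, for each $j$, either $|a_j|\to\infty$ or $(a_j,v_j)$ converges. Let $A$ be the set of neurons of the first kind. By (\ref{good}) and (\ref{B}), $\Psi(v_j)-\psi(a_j)\to0$. By Step 1, the limit of a neuron outside $A$ either is zero or has $\|v_j\|_\infty<|a_j|$. Lemma 3.2 shows that this limit satisfies $|a_j|\,\|v_j\|_1\le\gamma^{-2}$. This proves (a).

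The neurons outside $A$ thus contribute at most $mR/\gamma^2+o(1)$ to each margin. Under the hypothesis of (c), the contribution $q_i^A$ of the neurons in $A$ is therefore eventually bounded below by a positive number. Now
\[
\sum_i\pi_iq_i^A=\sum_{j\in A}\big(a_j\dot a_j+\psi(a_j)\big)\to0 .
\]
Hence $\pi_i\to0$ for all $i$, that is, $\qm\to\infty$. It follows that $\cL\to0$ and $\rho\to0$, and then $\Psi(V)\to0$ by (\ref{rad}). As $V$ is bounded and $p'>0$, we get $V\to0$. So $J\to0$ along the subsequence, and Theorem-1 gives (c).

\textit{Step 3: part (b).} Fix a regular time at which $\omega=\|V\|$ is large, and let $K=3\log\omega$. The $v_j$ component of $h_i$ is $y_ia_j\sigma_{ij}x_i$, where $\sigma_{ij}\in\partial\sigma(\ip{v_j}{x_i})$. Let $\mathcal S$ be the subspace of all $(b'_1,\ldots,b_m',q')\in\R^{md+n}$ such that
\[
\ip{b_j'}{x_i}=0\ \text{ whenever }\ip{v_j}{x_i}=0,\qquad q_i'=y_i\sum_j\sigma_{ij}\ip{b_j'}{x_i}\ \text{ for all }i.
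\]
It depends only on the signs of the numbers $\ip{v_j}{x_i}$, so only finitely many subspaces occur. Apply Lemma 5.1 to $(a_1v_1,\ldots,a_mv_m,q)\in\mathcal S$, and call the result $(\tilde b,\tilde q)$. Define $\tilde V$ by $\tilde v_j=\tilde b_j/a_j$, with $\tilde v_j=0$ if $a_j=0$. Each entry of $\tilde V$ lies between zero and the corresponding entry of $V$, and $\ip{h_i^V}{\tilde V}=\tilde q_i$. By Step 1,
\[
\tilde v_{jl}^2\le|v_{jl}|\cdot CK/|a_j|\le CK .
\]
From (\ref{flow}),
\[
\ip{\dot V}{V-\tilde V}=\sum_i\pi_i(q_i-\tilde q_i)-\sum_{j,l}p'(|v_{jl}|)\big(|v_{jl}|-|\tilde v_{jl}|\big).
\]
Only indices with $q_i>K$ contribute positively to the first sum. Since $\pi_i\le e^{-q_i}/n$, that sum is at most $Ke^{-K}=3\omega^{-3}\log\omega$. All terms of the second sum are nonnegative, and the largest entry of $V$ contributes at least $p'(\omega)(\omega/\sqrt{md}-\sqrt{CK})$. For the arctan penalty $p'(\omega)\ge c\omega^{-2}$. Hence $\ip{\dot V}{V-\tilde V}\le-c/\omega$ when $\omega$ exceeds a constant. For such $\omega$,
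\[
\omega\dot\omega=\ip{\dot V}{\tilde V}+\ip{\dot V}{V-\tilde V}\le C\sqrt K\,\|\dot V\|-\frac c\omega\le CK\omega\|\dot V\|^2 .
\]
Thus $\dot\omega\le C\|\dot V\|^2\omega$ whenever $\omega$ is large. Since $\|\dot V\|^2$ is integrable, $\omega$ is bounded. \hfill\BlackBox

The margin condition in (c) can be deduced from the assumption made in LL20, namely that training without a penalty brings the loss below $(\log2)/n$.

\textbf{\underline{Corollary-3}}: Let $w(0)$ satisfy (\ref{bal}), and suppose that every unpenalized trajectory from $w(0)$ has $\cL<(\log2)/n$ at some time. Then there is $\nu_0>0$ such that, for the arctan penalty with $\lambda\gamma\le\nu_0$ and $\lambda\gamma^2\ge16R$, every trajectory from $w(0)$ escapes. In particular, the conclusions of Theorem-1 and Corollary-1 hold for it.

\textbf{Proof:} Otherwise there is a sequence of trajectories that do not escape, with $\lambda\gamma\to0$ and $\lambda\gamma^2\ge16R$. Then $\gamma\to\infty$, $\lambda\to0$, and the term $\xi$ in (\ref{flow}) tends to zero uniformly. By (\ref{diss}) the derivatives are bounded in $L^2$. So a subsequence converges locally uniformly, with weakly convergent derivatives. The right side of (\ref{flow}) without $\xi$ is upper semicontinuous with compact convex values. For such an inclusion, a limit of this kind of approximate solutions is a solution (Aubin and Cellina, 1984, Theorem 1.4.1). The limit is thus an unpenalized trajectory, and it has $n\cL<\log2$ at some time $T$.

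Since $P\le N\lambda$, there is $\eta>0$ such that $nE(T)\le\log2-\eta$ far enough along the subsequence. For $t\ge T$ we then have $\log(1+e^{-\qm})\le\log2-\eta$. So $\qm$ stays above a fixed positive number, which eventually exceeds $mR/\gamma^2$. By Theorem-2 these trajectories escape, a contradiction. \hfill\BlackBox

\section{Conclusions and Discussion}

Bounded penalties were brought to deep learning for two reasons: they resemble the $L_0$ norm, and first-order methods were expected to reach good stationary points. Our results show that the scaling symmetry of ReLU networks can defeat both. Under the conditions of Theorem-2, gradient flow cannot converge to any network whose outputs on the sample exceed $mR/\gamma^2$. When it escapes, at any depth, the classifier is selected by Ridge on the large weights and Lasso on the small ones. This is compatible with the near ties between convex and nonconvex penalties in VJ19. It does not prove anything about those experiments, which used finite steps and early stopping.

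Several questions remain. We have proved escape from balanced weights only for one hidden layer and two classes. For the Laplace penalty we also had to assume that the hidden weights stay bounded, because its derivative decays too quickly for the proof of Theorem-2(b). Theorem-2 does not cover SCAD or MCP, for which a neuron with all weights in the flat region feels no penalty force. In deeper networks several layers might diverge together, and we have not treated that case. Theorem-1 gives first-order conditions, and we have not shown that $\bar w(t)$ converges or that the set $\mathcal T$ can be removed. Finally, the curvature of the loss in $V$ grows during escape, so gradient descent with a fixed step size needs a separate analysis.

\section*{References}

Aubin, J.-P. and Cellina, A. (1984). Differential Inclusions. Springer, Berlin.

Boursier, E., Pesme, S. and Dragomir, R.-A. (2025). A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. Advances in Neural Information Processing Systems 38. arXiv:2505.20172.

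Clarke, F.H. (1983). Optimization and Nonsmooth Analysis. Wiley, New York.

Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J.D. (2020). Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 20: 119-154.

Du, S.S., Hu, W. and Lee, J.D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. Advances in Neural Information Processing Systems 31.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 96: 1348-1360.

Jacobs, T. and Mont\'ufar, G. (2026). Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458.

Ji, Z. and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. Advances in Neural Information Processing Systems 33.

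Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D.L.K. and Tanaka, H. (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. International Conference on Learning Representations.

Kunin, D., Yamamura, A., Ma, C. and Ganguli, S. (2023). The asymmetric maximum margin bias of quasi-homogeneous neural networks. International Conference on Learning Representations.

Loh, P. and Wainwright, M.J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. Journal of Machine Learning Research, 16: 559-616.

Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. International Conference on Learning Representations.

Nacson, M.S., Gunasekar, S., Lee, J.D., Srebro, N. and Soudry, D. (2019). Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. International Conference on Machine Learning.

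Neyshabur, B., Salakhutdinov, R. and Srebro, N. (2015). Path-SGD: Path-normalized optimization in deep neural networks. Advances in Neural Information Processing Systems 28.

Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. Neural Computation, 34(2): 476-517.

Pieper, K. and Petrosyan, A. (2022). Nonconvex regularization for sparse neural networks. Applied and Computational Harmonic Analysis, 61: 25-56.

Rockafellar, R.T. (1969). The elementary vectors of a subspace of $R^N$. In Combinatorial Mathematics and Its Applications, University of North Carolina Press, 104-127.

Rosset, S., Zhu, J. and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. Journal of Machine Learning Research, 5: 941-973.

Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. Journal of Machine Learning Research, 19(70): 1-57.

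Trzasko, J. and Manduca, A. (2009). Highly undersampled magnetic resonance image reconstruction via homotopic $\ell_0$-minimization. IEEE Transactions on Medical Imaging, 28(1): 106-121.

van Laarhoven, T. (2017). L2 regularization versus batch and weight normalization. arXiv:1706.05350.

Vettam, S. and John, M. (2019). Regularized deep learning with nonconvex penalties. arXiv:1909.05142.

Wei, C., Lee, J.D., Liu, Q. and Ma, T. (2019). Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. Advances in Neural Information Processing Systems 32.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 38(2): 894-942.

\end{document}
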